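# Spectral Vertex Sparsifiers with Exponentially Small Error for Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paschalidis and Zhuang derived linear-sized spectral sparsifiers from the Kadison-Singer theorem by repeated halving. Applied to the Schur complement of a graph on $k$ terminals, their theorem gives $O(k/\epsilon^2)$ edges. We show that the polynomial dependence on $1/\epsilon$ disappears when the graph excludes a minor. Every $K_h$-minor-free graph, with arbitrary positive weights and $k$ terminals, has an $\epsilon$-spectral vertex sparsifier with at most $4k$ vertices and $O_h(k\log^6(1/\epsilon))$ edges. This sparsifier need not be a minor of the graph. If a reweighted minor is required, $O_h(k\epsilon^{-1}\log^6(1/\epsilon))$ edges suffice. Conversely, planar graphs can require $\Omega(k\log(1/\epsilon))$ edges when $k\ge\log(1/\epsilon)$, and no family that contains arbitrarily large clique minors admits a bound of the form $k\cdot\mathrm{polylog}(1/\epsilon)$. The proof first shows that the Schur complement has few significant parameters, and then uses Kadison-Singer paving to remove edges while holding those parameters nearly fixed.

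## 1 Introduction

A large resistor network is often observed only at a few of its vertices, called terminals. One would like to replace it by a network that behaves in nearly the same way at the terminals and whose size depends only on their number. Such replacements are used in Laplacian solvers and in dynamic algorithms for electrical flows. The known size bounds grow like $1/\epsilon^2$ in the accuracy $\epsilon$, so they say little when many digits are needed. We determine which families of graphs allow the number of digits to enter only polynomially.

### 1.1 Spectral Vertex Sparsification.

Graphs are undirected and have positive weights. We merge parallel edges and discard loops. For an edge $e=xy$ with a fixed orientation, write $\nabla_ef=f(x)-f(y)$, and let $\mathcal E(f)=\sum_ew_e(\nabla_ef)^2$ be the energy of $f$.

**Definition 1.1** (Schur complement). For $T\subseteq V$, the *Schur complement* $\mathrm{SC}(G,T)$ is the quadratic form
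$$f\mapsto\min\{\mathcal E(\tilde f):\tilde f|_T=f\}$$
on $\mathbb R^T$. It is the Laplacian of a weighted graph on $T$, which we denote by the same symbol.

**Definition 1.2** (Vertex sparsifier). A graph $H$ with $T\subseteq V(H)$ is an *$\epsilon$-sparsifier* of $(G,T)$ if
$$(1-\epsilon)\,\mathrm{SC}(G,T)\preceq\mathrm{SC}(H,T)\preceq(1+\epsilon)\,\mathrm{SC}(G,T).$$
It is a *reweighted minor* if it arises from $G$ by deletions, contractions and changes of weight that never merge two terminals.

Let $k=|T|$. Applying the theorem of Batson, Spielman, and Srivastava [2] to $\mathrm{SC}(G,T)$ gives a sparsifier with $O(k/\epsilon^2)$ edges. Without extra vertices this is optimal even for a star, whose Schur complement is a complete graph. Li and Schild [4] showed that a reweighted minor with $O(k\log k/\epsilon^2)$ edges always exists. We know of no better earlier bounds for planar graphs with arbitrary terminals.

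### 1.2 Connections to the Kadison-Singer Problem.

Paschalidis and Zhuang [1] recover the $O(k/\epsilon^2)$ bound from the theorem of Marcus, Spielman, and Srivastava (MSS) [3]. They split edges of high leverage into parallel copies and then halve the graph repeatedly. Halving a graph with $k$ vertices and $m$ edges costs $O(\sqrt{k/m})$, and these costs form a geometric series. The square root is the source of the factor $1/\epsilon^2$.

We keep their outline, but we thin the original graph instead of its Schur complement. In a minor-free graph this lets us remove the square root. We use MSS in the following form.

**Theorem 1.1** (Paving, [3]). For every $\delta>0$ there is an integer $p(\delta)$ with the following property. The indices of any symmetric matrix $B$ with zero diagonal can be partitioned into $p(\delta)$ sets, each inducing a principal submatrix of norm at most $\delta\|B\|$.

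### 1.3 Our Contribution.

Throughout, $0<\epsilon<1$. Constants in $O_h(\cdot)$, and those written $c_h,C_h$, depend only on $h$. We write $\log x$ for $\max\{1,\ln x\}$.

**Theorem 1.2.** Every weighted $K_h$-minor-free graph with $k$ terminals has an $\epsilon$-sparsifier with at most $4k$ vertices and $O_h(k\log^6(1/\epsilon))$ edges.

The bound depends neither on the size of $G$ nor on the range of its weights. The sparsifier in Theorem 1.2 need not be minor-free. The next result preserves that structure, at a larger size that is still below the $1/\epsilon^2$ barrier.

**Theorem 1.3.** Every weighted $K_h$-minor-free graph with $k$ terminals has an $\epsilon$-sparsifier that is a reweighted minor and has $O_h(k\epsilon^{-1}\log^6(1/\epsilon))$ edges.

Both the logarithmic dependence and the excluded minor are needed.

**Theorem 1.4.** Let $\epsilon$ be sufficiently small.

1. For every $k\ge\log(1/\epsilon)$, there is a weighted planar graph with at most $k$ terminals whose $\epsilon$-sparsifiers all have $\Omega(k\log(1/\epsilon))$ edges.
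2. Suppose a family of graphs contains arbitrarily large clique minors. Then some member, with suitable weights and $k=\Theta(\epsilon^{-2})$ terminals, has only $\epsilon$-sparsifiers with $\Omega(k\epsilon^{-2}/\log(1/\epsilon))$ edges.

Thus a family of graphs, with all weightings allowed, has sparsifiers of size $k\cdot\mathrm{polylog}(1/\epsilon)$ if and only if it excludes a minor.

In Section 2, we enlarge the terminal set so that, in a suitable basis, the edges significantly affect only $k\cdot\mathrm{polylog}$ entries of the Schur complement. In Section 3, we hold these entries fixed to first order while deleting and contracting edges. The Schur complement is nonlinear in the weights, and we show that the remaining error is about $k/m$ per round. In Section 4, we use the resulting minor to pass to pieces of size $\mathrm{poly}(1/\epsilon)$, where Carathéodory's theorem finishes the proof. Section 5 contains the lower bounds. Our results concern existence, and we make no claim about running time.

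### 1.4 Related Work.

Lau, Wang, and Zhou [6] and Peng, Sachdeva, Zhang, and Zhao [7] have obtained $O(n/\epsilon^2)$ edges for several of the stronger notions of approximation raised in [1]. Carlson, Kolla, Srivastava, and Trevisan [5] showed that $1/\epsilon^2$ is unavoidable for spectral sketches of general graphs, and the second part of Theorem 1.4 is a counting bound of the same kind. When all terminals lie on one face of a planar graph, $O(k^2)$ edges suffice exactly [11]. Chen and Tan [12] study the cut analogue for planar graphs, with polynomial dependence on $1/\epsilon$.

Exponential compression is known for uniformly elliptic operators, with constants that depend on the ellipticity [9, 10]. Section 2 is modeled on the screening of Cholesky factors due to Schäfer, Sullivan, and Owhadi [9]. In place of their geometric estimates we use intersections of flows, in the spirit of Biswal, Lee, and Rao [13], and a greedy choice of hubs, as in [15]. Section 3 combines the deletion and contraction step of Li and Schild [4] with partial coloring under linear constraints [6, 8].

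## 2 Few significant parameters in minor-free graphs

Let $\mathcal H(T)$ be the space of functions harmonic outside $T$, modulo constants, with the energy inner product. For connected $G$, restriction to $T$ identifies this inner product with $\mathrm{SC}(G,T)$. This section proves the tool behind both upper bounds.

**Theorem 2.1.** Let $G$ be a connected $K_h$-minor-free graph with $n$ vertices and a set $T$ of $k\ge2$ terminals, and let $0<\eta<1$. There exist

- a set $T'\supseteq T$ of size $r\le2k$,
- an orthonormal basis $c_2,\dots,c_r$ of $\mathcal H(T')$, and
- a set $\Pi$ of $O_h(k\log^4n\log^2(1/\eta))$ pairs $(i,j)$ with $i\le j$, containing every $(i,i)$,

with the following property. For each edge $e$ of $G$ or of $\mathrm{SC}(G,T')$, the vector $b_e=(\sqrt{w_e}\,\nabla_ec_i)_i$ satisfies $|b_e(i)b_e(j)|\le\eta$ whenever $i<j$ and $(i,j)\notin\Pi$.

For a nonempty $Z\subseteq V$, let $g=g_Z$ be the inverse of the Laplacian $L$ with the rows and columns of $Z$ removed, extended by zero. Then $q(x,y)=g(x,y)/g(y,y)$ is the probability that the random walk from $x$ reaches $y$ before $Z$. Define
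$$\rho_Z(x,y)=\frac{g(x,y)}{\sqrt{g(x,x)g(y,y)}}=\sqrt{q(x,y)q(y,x)},\qquad d_Z=-\ln\rho_Z,$$
with $\rho_Z(x,y)=0$ if $x$ or $y$ is in $Z$. We omit $Z$ when it is fixed. The probabilistic description shows that $\rho_Z$ decreases as $Z$ grows, and that
$$q(x,y)\ge q(x,z)q(z,y),\qquad\rho(x,y)\ge\rho(x,z)\rho(z,y).\tag{2.1}$$
One step of Gaussian elimination gives
$$g_{Z\cup\{v\}}(x,y)=g(x,y)-\frac{g(x,v)g(v,y)}{g(v,v)}.\tag{2.2}$$
So for a pair $a=(x,y)$ with $g(x,y)>0$, adding $v$ to $Z$ removes the fraction
$$p_a(v)=\frac{\rho(x,v)\rho(v,y)}{\rho(x,y)}$$
of $g(x,y)$. Our aim is to find one vertex $v$ for which this fraction is large for many pairs. We begin by joining each pair with a path.

**Lemma 2.1.** Let $a=(x,y)$ with $x\ne y$ and $d(x,y)\le t$, and let $K$ be the component of $G-Z$ containing $x$ and $y$. For $v,z\in K$, put $f_v(z)=\rho(z,v)\sqrt{p_a(v)/p_a(z)}$. There is a random path $\gamma_a$ from $x$ to $y$ in $K$ such that, for every $C\subseteq K$,
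$$\mathbb E\sum_{e\in\gamma_a}\max_{v\in C}|\nabla_ef_v|\le\Big(2t\sum_{v\in C}p_a(v)\Big)^{1/2}.$$

*Proof.* Let $u=g(\cdot,x)$ and $u'=g(\cdot,y)$. For an edge $e=zz'$ of $K$, put $A=u(z)u'(z')$ and $B=u(z')u'(z)$, and define
$$\theta_e=\frac{w_e(A-B)}{g(x,y)},\qquad\omega_e=\frac{w_e(A+B)}{2g(x,y)}.$$
The net outflow of $\theta$ at $z$ is $(u'Lu-uLu')(z)/g(x,y)$, so $\theta$ is a unit flow from $x$ to $y$. It runs in the direction of increasing $u'/u$, and is therefore acyclic. Decompose it into a random path with $\Pr[e\in\gamma_a]=|\theta_e|$. Since $2|A-B|/(A+B)\le|\ln(A/B)|$,
$$\sum_e\frac{\theta_e^2}{\omega_e}\le\mathbb E\sum_{e\in\gamma_a}\Big|\nabla_e\ln\frac{u'}{u}\Big|=2d(x,y)\le2t.$$

Next let $\psi=g(\cdot,v)$, which is supported on $K$. Since $Lu\ge0$ on $K$, the weighted degree of $z\in K$ is at least $\sum_{z'}w_{zz'}u(z')/u(z)$. Hence
$$g(v,v)=\mathcal E(\psi)\ge\sum_{zz'\subseteq K}w_{zz'}\Big(\psi(z)^2\frac{u(z')}{u(z)}+\psi(z')^2\frac{u(z)}{u(z')}-2\psi(z)\psi(z')\Big).$$
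Average this with the same inequality for $u'$, and put $\chi=\psi/\sqrt{uu'}$. Using $\sqrt{AB}\le(A+B)/2$, we obtain
$$g(v,v)\ge g(x,y)\sum_e\omega_e(\nabla_e\chi)^2.$$
Since $f_v=\chi\sqrt{u(v)u'(v)}/g(v,v)$, this says that $\sum_e\omega_e(\nabla_ef_v)^2\le p_a(v)$. Sum over $v\in C$ and apply Cauchy-Schwarz. ∎

The next lemma holds in every graph. It says that these paths rarely meet unless some vertex is useful to many pairs.

**Lemma 2.2.** Let $t\ge1$, let $\mathcal P$ be a set of pairs as in Lemma 2.1, and let $\Lambda=\max_v\sum_{a\in\mathcal P}p_a(v)$. If the paths $\gamma_a$ are drawn independently, the expected number of pairs of them that share a vertex is $O(t|\mathcal P|\Lambda\log^3n)$.

*Proof.* Give every path in the support of each $\gamma_a$ its probability as weight. We bound the total weight of intersecting pairs, where the weight of a pair is the product of its two weights.

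Put $J=\lfloor\log_2n\rfloor+1$ and $\delta=1/(48J)$. We proceed in rounds $j=0,\dots,J-1$, keeping a set $C$ of *centers* and a set of *active* vertices. Initially both are $V\setminus Z$. In round $j$, every active $z$ will satisfy
$$\mu(z):=\max_{v\in C}\rho(z,v)\ge1-24\delta j\ge\tfrac12.$$
A center attaining this maximum is a *best center* of $z$.

*Cutting the paths.* On a path of the pair $a$, give each edge the length $\max_{v\in C\cap K}|\nabla_ef_v|$. If the path has total length $\lambda$, its vertices split into at most $1+\lambda/\delta$ consecutive runs of length at most $\delta$. Call a run that contains an active vertex a *segment*, and give it the weight of its path.

By (2.1), $f_v(z)\ge\rho(z,v)^2$. So if the path contains an active $z$ with best center $v$, then $f_v(z)\ge1/4$. On the other hand, $f_v(x)\le\sqrt{P_a}$, where $P_a=\sum_{v\in C}p_a(v)$. Such a path therefore satisfies $1\le4(\lambda+\sqrt{P_a})$. By Lemma 2.1, the total weight of the segments is
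$$W=O(J)\sum_a\sqrt{tP_a}=O\big(J\sqrt{t|\mathcal P||C|\Lambda}\big).\tag{2.3}$$

*Sharing a center.* Suppose $z,z'$ are active vertices of one segment, and $v\in C$ has $\rho(z,v)\ge1/2$. Let $v'$ be a best center of $z'$. Both $f_v(z)$ and $f_{v'}(z')$ are at least $1/4$, so
$$f_v(z')f_{v'}(z)\ge(1-4\delta)^2f_v(z)f_{v'}(z').$$
The factors involving $p_a$ cancel. Since $\rho(z,v')\le\mu(z)$, we get
$$\frac{\rho(z',v)}{\mu(z')}\ge(1-8\delta)\frac{\rho(z,v)}{\mu(z)}.\tag{2.4}$$

*Halving the centers.* Say that two segments *meet* if they share an active vertex. A segment is *heavy* if the segments that meet it, itself included, have total weight more than $2W/|C|$. Choose a maximal family of heavy segments no two of which meet a common segment. This family has at most $|C|/2$ members. From each member take an active vertex and one of its best centers. These are the new centers. A vertex stays active only if it lies in a heavy segment.

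Every heavy segment meets a segment that meets a member of the family. Three applications of (2.4) therefore give each remaining active $z$ a new center $v$ with $\rho(z,v)\ge(1-24\delta)\mu(z)$. The hypothesis of (2.4) holds at each application because $24\delta J=1/2$. This maintains the invariant.

If two paths share a vertex that becomes inactive in this round, they contain two segments that meet and are not heavy. By (2.3), such pairs have total weight at most $2W^2/|C|=O(J^2t|\mathcal P|\Lambda)$. After $J$ rounds there are no centers and hence no active vertices. Summing over the rounds proves the lemma. ∎

Excluding a minor forces the paths to meet often. The proof below is the sampling proof of the crossing lemma. Its use of twice-subdivided cliques follows Korhonen and Lokshtanov [14].

**Lemma 2.3.** Let $G$ be $K_h$-minor-free, let $X,Y\subseteq V$, and let $\mathcal P\subseteq X\times Y$ satisfy $|\mathcal P|\ge C_h\max\{|X|,|Y|\}$. However each pair is joined by a path, $\Omega_h(|\mathcal P|^3/(|X||Y|))$ pairs of these paths intersect.

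*Proof.* View $\mathcal P$ as a bipartite graph on disjoint copies of $X$ and $Y$. A *conflict* is a pair of its edges with no common endpoint whose paths intersect. By Mader's theorem [16], there is $\kappa=\kappa(h)$ such that any simple graph with more than $\kappa$ times as many edges as vertices contains a subdivision of $K_{h^2}$. It then contains a subdivision of $K_h$ in which every edge is subdivided at least twice.

Suppose such a subdivision in $\mathcal P$ had no conflict. For each branch vertex $i$, let $U_i$ be the union of the paths of its incident edges. For each $i\ne j$, let $U_{ij}$ be the union of the paths of the remaining edges between $i$ and $j$. All these sets are connected. The $U_i$ are pairwise disjoint, as are the $U_{ij}$, and $U_{ij}$ meets $U_l$ exactly when $l\in\{i,j\}$. This gives a $K_h$ minor in $G$, which is impossible.

Let $I$ be the number of conflicts. Keep each vertex of $X$ with probability $\alpha=4\kappa|Y|/|\mathcal P|$ and each vertex of $Y$ with probability $\beta=4\kappa|X|/|\mathcal P|$, independently. Delete one edge from each surviving conflict. Taking expectations gives
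$$\alpha\beta|\mathcal P|-\alpha^2\beta^2I\le\kappa(\alpha|X|+\beta|Y|)=\alpha\beta|\mathcal P|/2.$$
Hence $I\ge|\mathcal P|/(2\alpha\beta)$. ∎

**Lemma 2.4.** Let $G$ be $K_h$-minor-free and let $t\ge1$. Suppose $\mathcal P\subseteq X\times Y$ has $|\mathcal P|\ge C_h\max\{|X|,|Y|\}$, and $d_Z(a)\le t$ for all $a\in\mathcal P$. Then some $v\notin Z$ satisfies
$$\sum_{a\in\mathcal P}\min\{1,\;d_{Z\cup\{v\}}(a)-d_Z(a)\}\ge\frac{c_h|\mathcal P|^2}{|X||Y|\,t\log^3n}.$$

*Proof.* First suppose that at least half the pairs have $\rho\le0.9$. Applying Lemmas 2.2 and 2.3 to them gives a vertex $v$ for which their sum $\sum_ap_a(v)$ is at least a quantity of the stated form. It remains to show that each such pair gains at least $p_a(v)/20$.

Write $p=p_a(v)$, $\rho=\rho(x,y)$, $\alpha=\rho(x,v)$ and $\beta=\rho(v,y)$, so that $\alpha\beta=p\rho$. If $p=1$, the new distance is infinite, and if $p=0$ there is nothing to prove. Otherwise (2.1) gives $\alpha^2,\beta^2\le p$, and the smaller of the two is at most $p\rho$. By (2.2), adding $v$ multiplies $\rho^2$ by
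$$\frac{(1-p)^2}{(1-\alpha^2)(1-\beta^2)}\le\frac{1-p}{1-p\rho}\le1-\frac p{10},$$
as required.

Now suppose that at least half the pairs have $\rho>0.9$. Let $Y_x$ be the set of partners of $x$ in these pairs. For distinct $y,v\in Y_x$, the walk from $x$ cannot reach each of them before the other. So one of $\rho_{Z\cup\{v\}}(x,y)^2$ and $\rho_{Z\cup\{y\}}(x,v)^2$ is at most $1/2$. For $y=v$, both are zero. Thus, for at least half of the ordered pairs $(y,v)\in Y_x^2$, adding $v$ increases $d(x,y)$ by at least $1/5$. The gains of all $v\in Y\setminus Z$ therefore total at least
$$\frac1{10}\sum_x|Y_x|^2\ge\frac{|\mathcal P|^2}{40|X|},$$
and the best such $v$ suffices. ∎

*Proof of Theorem 2.1.* Let $t=\log(2/\eta)$ and fix $v_1\in T$. We construct sets $Y_0=T,Y_1,Y_2,\dots$ with $|Y_{l+1}|\le|Y_l|/2$.

Given $Y_l\ne\emptyset$, put $X_l=Y_0\cup\dots\cup Y_l$, so that $|X_l|\le2k$. Start from $Z=\{v_1\}$, and track
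$$\mathcal P=\{a\in X_l\times Y_l:d_Z(a)\le2t\},\qquad\Phi=\sum_{a\in\mathcal P}(2t+1-d_Z(a)).$$
Add the vertex from Lemma 2.4 to $Z$ repeatedly. Stop after $\lfloor|Y_l|/2\rfloor$ steps, or earlier if $|\mathcal P|<2C_hk$. The added vertices form $Y_{l+1}$.

Each term of $\Phi$ lies in $[1,3t]$. So each step lowers $\Phi$ by at least $\nu\Phi^2$, where $\nu=\Omega_h(1/(k|Y_l|t^3\log^3n))$, and hence raises $1/\Phi$ by at least $\nu$. At the end, either $|\mathcal P|=O_h(k)$, which includes the case $|Y_l|=1$, or $\Phi=O_h(kt^3\log^3n)$. A pair with $d_Z\le t$ contributes at least $t$ to $\Phi$. In both cases,
$$\#\{a\in X_l\times Y_l:d_{\{v_1\}\cup Y_{l+1}}(a)\le t\}=O_h(kt^2\log^3n).\tag{2.5}$$

List $v_1$, and then the sets $Y_l$ from last to first, skipping repetitions. Call the list $v_1,\dots,v_r$, and put $Z_i=\{v_1,\dots,v_i\}$ and $T'=Z_r$. Define
$$\Pi=\{(i,j):2\le i\le j,\ d_{Z_{i-1}}(v_i,v_j)\le t\}.$$
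If $v_i$ is listed with $Y_l$ and $j\ge i$, then $v_j\in X_l$ and $Z_{i-1}\supseteq\{v_1\}\cup Y_{l+1}$. Summing (2.5) over the $O(\log n)$ values of $l$ gives the required bound on $|\Pi|$.

For $i\ge2$, let
$$c_i=\frac{g_{Z_{i-1}}(\cdot,v_i)}{\sqrt{g_{Z_{i-1}}(v_i,v_i)}}.$$
This function has energy $1$, vanishes on $Z_{i-1}$, and is harmonic outside $Z_i$. So the $c_i$ form an orthonormal basis of $\mathcal H(T')$.

Fix an edge $e$. Subdivide it by a new vertex $z$ into two edges of weight $2w_e$. This changes no Green's function on the old vertices, and $c_i(z)$ is the average of $c_i$ over the two ends. Let $x$ be the end where $c_i$ is smaller, and take $Z=Z_{i-1}$. By (2.1), $c_i(x)\ge q(x,z)c_i(z)$. Also,
$$2w_e(g(z,z)-g(x,z))^2\le\mathcal E(g(\cdot,z))=g(z,z).$$
Since $c_i(z)=\rho(z,v_i)\sqrt{g(z,z)}$, it follows that
$$|b_e(i)|=2\sqrt{w_e}\,(c_i(z)-c_i(x))\le\sqrt2\,\rho_{Z_{i-1}}(z,v_i).$$
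For $i<j$, monotonicity and (2.1) now give
$$|b_e(i)b_e(j)|\le2\rho_{Z_{i-1}}(v_i,v_j),$$
which is at most $\eta$ outside $\Pi$. This last paragraph did not use the excluded minor. It also applies to $\mathrm{SC}(G,T')$, which has the same Green's functions on $T'$. ∎

## 3 Sparsifiers that are minors

In this section we prove Theorem 1.3. As in [1], the main step removes a constant fraction of the edges.

**Theorem 3.1.** There is an absolute constant $c>0$ for which the following holds. Let $G$ be a connected $K_h$-minor-free graph with $m$ edges and $k\ge2$ terminals, where $m\ge C_hk\log^6m$. Then $G$ has a reweighted minor with at most $(1-c)m$ edges that is an $O_h(k\log^6m/m)$-sparsifier.

Fix an orthonormal basis $(\phi_i)$ of $\mathcal H(T)$, and let $A$ be the matrix with rows $a_e=(\sqrt{w_e}\nabla_e\phi_i)_i$. Let $P$ be the orthogonal projection of $\mathbb R^E$ onto the vectors $(\sqrt{w_e}\nabla_ef)_e$ with $f|_T=0$. Then $A^\top A=I$ and $PA=0$. Put $\ell_e=P_{ee}$, which is the leverage score of $e$ once the terminals are merged, and $P_0=P-\mathrm{diag}(\ell)$. Below, $X$, $Y$ and $U$ denote the diagonal matrices of vectors $x$, $y$ and $u$.

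**Lemma 3.1.** Suppose $|y_e|<\alpha_e:=1/\max\{\ell_e,1-\ell_e\}$ for all $e$. Let $G_y$ have the weights
$$w_e(y)=w_e\,\frac{1+(1-\ell_e)y_e}{1-\ell_ey_e}.$$
In the basis $(\phi_i|_T)$, the matrix of $\mathrm{SC}(G_y,T)$ is
$$S(y)=I+A^\top Y(I+P_0Y)^{-1}A.$$

*Proof.* The new weights are positive and equal $w_e(1+u_e)$, where $u_e=y_e/(1-\ell_ey_e)$. For boundary data with coordinates $\xi$, we minimize $\zeta^\top(I+U)\zeta$ over $\zeta\in A\xi+\mathrm{range}(P)$. The minimizer satisfies $P(I+U)\zeta=0$, or equivalently $(I+PU)\zeta=A\xi$. The matrix $I+PU$ is invertible because $I+U\succ0$. The minimum is therefore
$$\xi^\top A^\top(I+U)\zeta=\xi^\top\big(I+A^\top U(I+PU)^{-1}A\big)\xi.$$
Finally, $U(I+PU)^{-1}=Y(I+P_0Y)^{-1}$. ∎

Note that $1\le\alpha_e\le2$. Put $z_e=y_e/\alpha_e$ if $\ell_e>1/2$, and $z_e=-y_e/\alpha_e$ otherwise. As $z_e\to1$, the weight tends to $\infty$ in the first case and to $0$ in the second. Thus $z_e=1$ contracts an edge of high leverage and deletes an edge of low leverage.

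*Proof of Theorem 3.1.* Since $\|P_0\|\le1$, Theorem 1.1 gives a set $F$ of $f=\Omega(m)$ edges on which $P_0$ has norm at most $1/100$. We use only vectors $y$ supported on $F$, so we may restrict $A$ and $P_0$ to $F$ in Lemma 3.1. Consider the box $|z_e|\le1-1/m$ for $e\in F$.

*The local expansion.* At a point $y$ of the box, put
$$R=(I+P_0Y)^{-1},\qquad\hat A=RA,\qquad\hat P=RP_0.$$
Then $\|\hat A\|^2\le1.1$ and $\|S(y)\|\le4$, and $\hat P$ is symmetric with $\|\hat P\|\le1/90$. The resolvent identity gives
$$\begin{aligned}S(y+x)-S(y)&=\hat A^\top X(I+\hat PX)^{-1}\hat A\\&=\hat A^\top X\hat A-\hat A^\top X\hat PX\hat A+O(\|x\|^3).\end{aligned}\tag{3.1}$$

We claim that there is a subspace of $\mathbb R^F$ of codimension at most $N=O_h(k\log^6m)$ on which
$$\|\hat A^\top X\hat A\|\le m^{-2}\|x\|_2.\tag{3.2}$$
Apply Theorem 2.1 to $G_y$ with $\eta=m^{-6}$. Put $x'_e=x_e\,\partial\ln w_e(y)/\partial y_e$, and note that $|x'_e|\le m|x_e|$ on the box. Differentiating the minimum in Definition 1.1, and using $\mathcal H(T)\subseteq\mathcal H(T')$, gives
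$$\hat A^\top X\hat A=S^{1/2}O\Big(\sum_ex'_eb_eb_e^\top\Big)O^\top S^{1/2},$$
where $S=S(y)$ and $O$ has orthonormal rows. Require the entries of the middle sum indexed by $\Pi$ to vanish. The other entries are at most $\eta\|x'\|_1$ in absolute value. The norm is then at most $8k\eta m^{3/2}\|x\|_2$, which proves (3.2). We take $N\ge k$, and the hypothesis on $m$ lets us assume $f\ge32N$.

*The objective.* For $\Delta=S(y)-I$, let
$$\Psi=\frac1m\ln\mathrm{tr}\big(e^{m\Delta}+e^{-m\Delta}\big).$$
We use standard properties of this function of $\Delta$. It is at least $\|\Delta\|$, and it is minimized at $\Delta=0$, where its value is $\Psi_0\le\ln(2k)/m$. Its gradient $M$ has trace norm at most $1$. Its second derivative in a direction $B$ is at most $m\|B\|^2$.

Choose a point of the box that maximizes
$$\Theta=\sum_{e\in F}(z_e^2+4z_e)-\frac{f^2}{200N}\,\Psi.$$
We claim that at most $f/8$ of its coordinates are strictly inside their intervals.

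Suppose otherwise. Let $\hat a_e$ be the rows of $\hat A$. Since $\sum_e\hat a_e^\top|M|\hat a_e\le1.1$, there is a set $F'$ of at least $f/16$ interior coordinates with $\hat a_e^\top|M|\hat a_e\le18/f$. On $F'$, define the entrywise product
$$Q=(\hat AM\hat A^\top)\circ(\hat P-\mathrm{diag}\,\hat P).$$
Its trace is zero. For a positive semidefinite matrix $C$, Schur's inequality states that $\|C\circ B\|\le\max_eC_{ee}\,\|B\|$. Applying it to the positive and negative parts of $M$ gives $\|Q\|\le1/f$.

The vectors supported on $F'$ that lie in the subspace of (3.2) form a space of codimension at most $N$ in $\mathbb R^{F'}$. This space has dimension at least $f/32$, and the trace of $Q$ on it is at least $-N/f$. It therefore contains a unit vector $x$ with
$$x^\top Qx\ge-32N/f^2.$$

Move along the curve $y_e(\tau)=y_e+\tau x_e+\tau^2\hat P_{ee}x_e^2$, which stays in the box for small $|\tau|$. Its quadratic term cancels the diagonal of $\hat P$ in (3.1). So the coefficient of $\tau^2$ in $\Psi$ is at most
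$$-x^\top Qx+\frac m2\|\hat A^\top X\hat A\|^2\le\frac{33N}{f^2}.$$
The coefficient of $\tau^2$ in $\sum_e(z_e^2+4z_e)$ is at least
$$\sum_ex_e^2\Big(\frac14-\frac6{90}\Big)>\frac16.$$
Since $1/6>33/200$, the second derivative of $\Theta$ along the curve is positive. This contradicts maximality and proves the claim.

*Removing edges.* Comparing the maximizer with $z=0$ gives $\sum_e(z_e^2+4z_e)\ge0$ and
$$\|S(y)-I\|\le\Psi\le\Psi_0+1000N/f=O(N/m).$$
The first inequality implies $\sum_ez_e\ge-f/4$. If $f_+$ coordinates are at their upper endpoint, then by the claim
$$-\frac f4\le\sum_ez_e\le\Big(1-\frac1m\Big)\Big(2f_++\frac f4-f\Big).$$
Hence $f_+\ge f/8$. Let these coordinates tend to $1$. By (3.1), $S$ changes by $O(1/m)$.

Since $S$ stays bounded, the edges whose weights tend to infinity do not connect two terminals. Contract them, and delete the edges whose weights tend to zero. The Schur complements converge to that of this minor. Indeed, a minimizer for the minor is a test function for each $G_y$, and the minimizers for the graphs $G_y$ have convergent subsequences by the maximum principle. The minor has at least $f/8=\Omega(m)$ fewer edges. ∎

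**Remark 3.1.** The first-order error in this proof is negligible. The whole cost comes from the trace of $Q$ on the $N$ constrained directions, which is why it is $N/m$ and not $\sqrt{k/m}$.

To replace $\log m$ by $\log(m/k)$, we work in small pieces. Frederickson's recursion [17], with the separator theorem of Alon, Seymour, and Thomas [18], gives the following for every $b\ge2$. The edges of an $n$-vertex $K_h$-minor-free graph can be partitioned into pieces with at most $b$ vertices each, so that the numbers of shared vertices of the pieces sum to $O_h(n/\sqrt b)$.

**Lemma 3.2.** Let $G$ be $K_h$-minor-free with $k$ terminals and at most $Dk$ edges, where $D\ge1$. Its edges can be partitioned into connected pieces $G_j$ with $O_h(D^2)$ edges each, and with terminal sets $T_j$ satisfying $\sum_j|T_j|\le2k$, such that the following holds. Replacing each $(G_j,T_j)$ by an $\epsilon$-sparsifier gives an $\epsilon$-sparsifier of $(G,T)$. If each replacement is a reweighted minor, so is the result.

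*Proof.* Set isolated vertices aside, so that $n\le2Dk$. Take $b=C_hD^2$ above, and split the pieces into connected components. Let $T_j$ consist of the terminals and the shared vertices of $G_j$. Then $\sum_j|T_j|\le2k$. The Schur complement of $G$ on $\bigcup_jT_j$ is the sum of the forms $\mathrm{SC}(G_j,T_j)$. Sums and further Schur complements preserve the Löwner order. The pieces meet only in vertices of the sets $T_j$, so their minors combine into a minor of $G$. ∎

A piece with at most one terminal has zero Schur complement, and we always discard its edges.

**Algorithm 3.1.** Let $D_0=C'_h\epsilon^{-1}\log^6(1/\epsilon)$ for a sufficiently large $C'_h$. While the current graph has $Dk$ edges with $D>D_0$:

1. Divide it by Lemma 3.2.
2. Apply Theorem 3.1 to every piece with at least $D|T_j|/4$ edges.
3. Reassemble the pieces.

*Proof of Theorem 1.3.* Every graph in the algorithm is a minor of $G$, so it is $K_h$-minor-free. The pieces in step 2 satisfy the hypothesis of Theorem 3.1, since $D>D_0$ and they have $O_h(D^2)$ edges. The other pieces contain at most $Dk/2$ edges in total. Each iteration therefore multiplies $D$ by at most $1-c/2$ and has error $O_h(\log^6D/D)$.

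The errors sum to $O_h(\log^6D_0/D_0)$, which is at most $\epsilon/2$ when $C'_h$ is large. The final graph is thus an $\epsilon$-sparsifier with at most $D_0k$ edges. ∎

## 4 Extension to exponentially small error

We now prove Theorem 1.2. Once the sparsifier need not be a minor, we may reweight the edges of $\mathrm{SC}(G,T')$. Its Laplacian is linear in those weights, so no second-order error arises.

**Lemma 4.1.** A connected $K_h$-minor-free graph with $n$ vertices and $k\ge2$ terminals has an $\epsilon$-sparsifier with at most $2k$ vertices and $O_h(k\log^4n\log^2(k/\epsilon))$ edges.

*Proof.* Apply Theorem 2.1 with $\eta=\epsilon/(2k)^3$, and let $e$ range over the edges of $\mathrm{SC}(G,T')$. There are at most $(2k)^2$ of them, and $\sum_eb_eb_e^\top=I$.

By Carathéodory's theorem for cones, there are numbers $x_e\ge0$, at most $|\Pi|+1$ of them nonzero, such that $\sum_ex_e$ equals the number of edges and $\sum_ex_eb_eb_e^\top$ agrees with $I$ on $\Pi$. Every other entry of this symmetric matrix is off the diagonal and has absolute value at most $\eta(2k)^2$. Hence
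$$\Big\|\sum_ex_eb_eb_e^\top-I\Big\|\le\eta(2k)^3=\epsilon.$$
The graph on $T'$ with weights $x_ew_e$ is therefore an $\epsilon$-sparsifier of $(G,T')$, and so also of $(G,T)$. ∎

*Proof of Theorem 1.2.* Apply Theorem 1.3 with error $\epsilon/3$. The result is $K_h$-minor-free and has $O_h(k/\epsilon^2)$ edges. Lemma 3.2 divides it into pieces of size $O_h(\epsilon^{-4})$ with $\sum_j|T_j|\le2k$.

Replace each piece using Lemma 4.1 with error $\epsilon/3$. The replacement has at most $2|T_j|$ vertices and $O_h(|T_j|\log^6(1/\epsilon))$ edges. Summing over the pieces gives the stated size. The two errors combine to at most $\epsilon$. ∎

## 5 Lower bounds

Both parts of Theorem 1.4 follow by counting.

**Lemma 5.1.** Let $\epsilon\le1/10$, and let $\mathcal S$ be a family of Laplacians on $k\ge2$ terminals whose eigenvalues on $\mathbf 1^\perp$ lie in $[1/\kappa,\kappa]$. Suppose any two are at operator distance more than $C\kappa\epsilon$, for a sufficiently large absolute constant $C$. If each has an $\epsilon$-sparsifier with at most $M$ edges, then $|\mathcal S|\le(2M\kappa/\epsilon)^{O(M)}$.

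*Proof.* We may take each sparsifier connected, so it has at most $M+1$ vertices. Put $U=100M^2\kappa/\epsilon$.

Raising all weights below $1/U$ to $1/U$ changes the Schur complement by at most $4M/U$ in norm, by the maximum principle. Lowering all weights above $U$ to $U$ then changes its pseudoinverse by at most $Mk/U$, because the electrical flow of a demand of unit Euclidean norm is at most $\sqrt k$ on every edge. Both are relative changes of $O(\epsilon)$. Finally, round the weights to powers of $1+\epsilon$.

There are at most $(2M\kappa/\epsilon)^{O(M)}$ possible rounded graphs. By the separation hypothesis, each arises from at most one member of $\mathcal S$. ∎

*Proof of Theorem 1.4.* For part 1, take the grid $\{0,\dots,q\}^2$ with its $4q$ boundary vertices as terminals. Here $q=\lfloor c_0\ln(1/\epsilon)\rfloor$ for a small constant $c_0$. We use harmonic functions that vanish on one side of a diagonal, an idea from the inverse problem for grids [20].

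For $0\le s<2q$, there is a harmonic function $f_s$ on $\mathbb Z^2$ that vanishes when $i+j\le s$ and equals $(-1)^i$ when $i+j=s+1$. To construct each later diagonal, set the value at its point with $i-j\in\{0,1\}$ to zero, and solve the harmonic equations outward. Induction gives $|f_s(i,j)|\le3^{i+j-s+|i-j|}$. Put $f'_s(i,j)=f_s(i,q-j)$.

The midpoint $(i,j)$ of a grid edge $e$ satisfies $i+j=s(e)+\frac12$ and $i+q-j=s'(e)+\frac12$ for integers $s(e)$ and $s'(e)$, and these integers determine $e$. Let $\Gamma(w)_e$ be the bilinear form of the Schur complement with weights $w$, evaluated on the boundary values of $f_{s(e)}$ and $f'_{s'(e)}$. At unit weights, the Jacobian of $\Gamma$ has entries
$$\frac{\partial\Gamma_e}{\partial w_{e'}}=\nabla_{e'}f_{s(e)}\cdot\nabla_{e'}f'_{s'(e)}.$$
Such an entry vanishes unless $s(e')\ge s(e)$ and $s'(e')\ge s'(e)$, and it is $\pm1$ when $e'=e$. So the Jacobian has determinant $\pm1$ and norm $e^{O(q)}$. It follows that at least $q^2$ of its $2q(q+1)$ singular values are $e^{-O(q)}$ or larger.

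By the formula in the proof of Lemma 3.1, the second derivatives of $\Gamma$ near unit weights are at most $e^{O(q)}$. Hence there is a $q^2$-dimensional ball of weights, of radius $e^{-O(q)}$, on which the Schur complement shrinks distances by a factor of at most $e^{O(q)}$.

If $c_0$ is small, this ball contains $\epsilon^{-q^2/4}$ points at mutual distance at least $\sqrt\epsilon$, and their Schur complements are at mutual distance at least $\epsilon^{3/4}$. Lemma 5.1, with $\kappa=q^{O(1)}$, shows that one of them needs $\Omega(q^2)$ edges.

Take $\lfloor k/(4q)\rfloor$ disjoint copies of that grid. A sparsifier preserves the kernel of the Schur complement, so it has a separate component for each copy. It therefore has $\Omega(kq)$ edges.

For part 2, let $k=\lfloor c_1/\epsilon^2\rfloor$ for a small constant $c_1$. The Gilbert-Varshamov bound gives $2^{\Omega(k^2)}$ weightings of $K_k$, with weights in $\{1/k,2/k\}$, any two of which differ on $\Omega(k^2)$ edges. Their Laplacians have eigenvalues in $[1,2]$ on $\mathbf 1^\perp$. They are at mutual Frobenius distance $\Omega(1)$, and hence at operator distance $\Omega(1/\sqrt k)$.

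Choose a member of the family with a $K_k$ minor, and put one terminal in each branch set. Sending weights to $0$ and $\infty$ realizes each of these Laplacians as a limit of its Schur complements. Lemma 5.1, with $\kappa=3$, now shows that some weighting needs $\Omega(k^2/\log k)$ edges. ∎

## 6 Conclusions & Further Directions

For minor-free graphs, the accuracy of a spectral vertex sparsifier costs only a polylogarithmic factor, and this property characterizes the families that exclude a minor. Two gaps remain. The exponent of $\log(1/\epsilon)$ lies between $1$ and $6$, and we have not determined it. We also do not know whether a reweighted minor can have size $k\cdot\mathrm{polylog}(1/\epsilon)$, even for planar graphs. By Remark 3.1, progress on this question would require more information about the form $Q$ than its norm and its trace.

Our proof uses only one large part of the paving in Theorem 1.1, so the restriction theorem of Bourgain and Tzafriri [19] would also suffice there. It would be interesting to find a nearly linear-time construction of either sparsifier.

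## References

[1] P. Paschalidis and A. Zhuang. Linear-sized spectral sparsifiers and the Kadison-Singer problem. SOSA 2024. arXiv:2308.12483.

[2] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[3] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison-Singer problem. *Ann. of Math.* 182, 2015.

[4] H. Li and A. Schild. Spectral subspace sparsification. FOCS 2018. arXiv:1810.03224.

[5] C. Carlson, A. Kolla, N. Srivastava, and L. Trevisan. Optimal lower bounds for sketching graph cuts. SODA 2019.

[6] L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

[7] R. Peng, S. Sachdeva, P. Zhang, and Y. Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239.

[8] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA 2020.

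[9] F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. arXiv:1706.02205.

[10] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 2003.

[11] E. Curtis, D. Ingerman, and J. Morrow. Circular planar graphs and resistor networks. *Linear Algebra Appl.* 283, 1998.

[12] Y. Chen and Z. Tan. Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs. arXiv:2407.10852.

[13] P. Biswal, J. R. Lee, and S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *J. ACM* 57, 2010.

[14] T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: Separator theorem, subexponential algorithms, and improved hardness of recognition. arXiv:2308.04795.

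[15] E. Cohen, E. Halperin, H. Kaplan, and U. Zwick. Reachability and distance queries via 2-hop labels. *SIAM J. Comput.* 32, 2003.

[16] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* 174, 1967.

[17] G. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* 16, 1987.

[18] N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3, 1990.

[19] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57, 1987.

[20] E. Curtis and J. Morrow. Determining the resistors in a network. *SIAM J. Appl. Math.* 50, 1990.
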